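# On the point-wise convergence of PatchMatch: a proof by independent coins

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchMatch algorithms approximate the $k$ nearest neighbors of every patch of an image by combining random search with the propagation of matches along a graph. Ehret and Arias showed that one iteration multiplies the probability of a poor match at a given patch by at most an explicit product, with one factor for each random draw. In this work we give a short, self-contained proof of their theorem, with the same constants and in the same model: any $k$, any finite acyclic propagation graph, and arbitrary transition kernels sampled afresh at each draw. We drive each draw by its own independent coin. A poor match can then survive only if all the coins fail, so the theorem reduces to one inclusion between events.

## 1. Introduction

Image editing, denoising and motion estimation often require, for each patch of a query image, its $k$ closest patches in a database image. The *PatchMatch* algorithm of Barnes et al. [3, 4] approximates this field by letting each query sample candidates at random and pass its best ones to its neighbors. Later variants guide the search with hashing [7] or KD-trees [6].

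Arias, Caselles and Facciolo [1] proved convergence of the original algorithm for $k=1$. Ehret and Arias [5] extended the analysis to a generic algorithm with $k$ neighbors and sharpened the rate. Their main result [5, Theorem 3.2] bounds the probability that the energy at a patch $x$ is still at least $\varepsilon$ after an iteration. Their argument first turns this event into energy constraints on the ancestors of $x$. It then estimates the conditional probability that the random searches respect the constraints, by averaging the kernels over the unknown distribution of the current candidates. The difficulty is that the draws are dependent, since each starts from candidates produced by earlier ones.

In this work we remove that dependence before computing any probability. Each draw is generated from its own uniform variable, in such a way that a value above a fixed threshold forces success at $x$, whatever the other draws do. The bound is then the probability of an intersection of independent events.

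The model, the energy levels and the theorem are those of [5]. The first paragraph of our proof is the contrapositive of [5, Lemma 3.1], which we prove directly. Driving a transition by an auxiliary coin is a classical device, in the spirit of the splitting of Athreya and Ney [2] and Nummelin [8] (see also [9]). Our contribution is to use it in place of the conditional estimates. We know of no proof of the theorem besides that of [5]. Its details are in a supplement that we could not consult, so our comparison is with the argument as described in [5, §3.1].

We recall the algorithm in §2 and prove the theorem in §3. In §4 we specialize it to the original *PatchMatch*, and in §5 we discuss an example. The proofs of two by-products, which the main proof does not use, are in the supplementary material at the end.

## 2. Generic patch matching algorithm

### 2.1. Notations

Let $\mathbf A$ be the finite set of query patches. Candidates belong to a measurable space, which may be the set of patches of a database image $\mathbf B$ or a continuous space of parameters. A *$k$-set* is a set of $k$ distinct candidates. All maps below are measurable. We use the conventions $\inf\emptyset=+\infty$ and $0^0=1$, and an empty supremum of probabilities is $0$.

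**Definition 2.1 (Matching energy).** *Each $z\in\mathbf A$ has a real energy function $U_z$ on candidates. It extends to $k$-sets by $U_z(\eta)=\max_{p\in\eta}U_z(p)$, and is normalized to be non-negative on $k$-sets. We write $\{U_z\geqslant a\}$ for the family of $k$-sets with energy at least $a$.*

**Definition 2.2 (Merge operator).** *For a finite set $u$ of at least $k$ candidates, $\mathrm{merge}_z(u)$ consists of $k$ elements of $u$ with the lowest energies $U_z$. Ties are broken by any rule.*

### 2.2. Propagation graph

**Definition 2.3 (Propagation graph).** *A propagation graph is a directed acyclic graph on $\mathbf A$, in which each edge $(y,z)$ carries an action $A_{y,z}$ mapping $k$-sets to $k$-sets.*

We write $y\sim z$ when $y$ is a parent of $z$, and $\mu(z)$ for the number of parents of $z$. An *ancestor* of $x$ is a node $z\neq x$ from which a directed path leads to $x$.

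That actions produce $k$-sets is implicit in [5], where their values are fed to a kernel on $k$-sets. If an action can lose or identify patches, one may admit smaller sets as arguments of the kernels and give them energy $+\infty$. The proof of Theorem 3.1 is then unchanged.

### 2.3. Random search

**Definition 2.4 (Random sampling).** *Let $Q_1,Q_2$ be transition kernels on $k$-sets. A draw of type $i$ takes an input $\eta$ and returns an output $S_i\eta$. Draws are fresh: given everything that precedes it, the output has law $Q_i(\eta,\cdot)$. The worst case transition probability is*

$$
C_i(z,a)=\sup_{\eta\in\{U_z\geqslant a\}}Q_i(\eta,\{U_z\geqslant a\}). \tag{1}
$$

The kernels may depend on the node $z$ at which the draw is made. We do not assume that they are positive.

### 2.4. Algorithm

The state $\varphi^n$ assigns a $k$-set $\varphi^n_z$ to each node, and may have any distribution. An iteration visits the nodes in a topological order and computes

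$$
\begin{aligned}
\varphi_z^{n+1/2}&=\mathrm{merge}_z\Big(\varphi_z^n\cup\bigcup_{y\sim z}A_{y,z}\varphi_y^{n+1}\cup\bigcup_{y\sim z}S_2A_{y,z}\varphi_y^{n+1}\Big),\\
\varphi_z^{n+1}&=\mathrm{merge}_z\big(\varphi_z^{n+1/2}\cup S_1\varphi_z^{n+1/2}\big).
\end{aligned} \tag{2}
$$

Thus node $z$ makes $\mu(z)$ draws of type 2 and one of type 1. The graph is fixed during an iteration, and may be reversed or modified between iterations.

A $k$-set $\eta\subseteq u$ either equals $\mathrm{merge}_z(u)$ or contains a discarded candidate. In both cases $U_z(\mathrm{merge}_z(u))\leqslant U_z(\eta)$. Applying this to the two merges in (2) gives

$$
U_z(\varphi_z^{n+1})\leqslant U_z(\eta) \tag{3}
$$

whenever $\eta$ is $\varphi_z^n$, a set propagated to $z$, or the input or output of a draw at $z$.

## 3. Convergence of the generic algorithm

### 3.1. Point-wise energy decay

Fix a node $x$ and $\varepsilon>0$. Following [5], we give each node a level. Set $\varepsilon_{x,x}=\varepsilon$, and $\varepsilon_{z,x}=-1$ if $z$ is neither $x$ nor an ancestor of $x$. For the ancestors, in reverse topological order, set

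$$
\varepsilon_{z,x}=\inf\big\{U_z(\theta)\ \big|\ U_y(A_{z,y}\theta)\geqslant\varepsilon_{y,x}\text{ for every child }y\text{ of }z\big\}, \tag{4}
$$

where $\theta$ ranges over $k$-sets. This is the recursion (10) of [5], written with an infimum in case the minimum is not attained.

**Theorem 3.1 (Point-wise convergence; Ehret and Arias [5, Theorem 3.2]).** *Let $\varphi^{n+1}$ result from $\varphi^n$ by the iteration (2), with fresh draws, on a given propagation graph. Then for every $x\in\mathbf A$ and $\varepsilon>0$,*

$$
\mathbb P\big(U_x(\varphi_x^{n+1})\geqslant\varepsilon\big)\leqslant
\mathbb P\big(U_x(\varphi_x^{n})\geqslant\varepsilon\big)
\prod_{z\in\mathbf A}C_2(z,\varepsilon_{z,x})^{\mu(z)}\,C_1(z,\varepsilon_{z,x}). \tag{5}
$$

*Proof.* Let $L_z=\{U_z\geqslant\varepsilon_{z,x}\}$, and call $z$ *good* if $\varphi_z^{n+1}\notin L_z$. We must bound the probability that $x$ is not good.

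*If some node is good, then $x$ is good.* A good node $z\neq x$ is an ancestor of $x$, since energies are non-negative. As $U_z(\varphi_z^{n+1})$ lies below the infimum (4), some child $y$ receives a set $A_{z,y}\varphi_z^{n+1}\notin L_y$, and $y$ is good by (3). So the last good node in the topological order can only be $x$.

*Each draw has an independent chance of making its node good.* Give each draw $t$ a *coin* $\omega_t$, uniform on $[0,1)$, the coins being independent of each other and of $\varphi^n$. If $t$ has node $z$, type $i$ and input $\eta$, perform it as follows:

> If $\omega_t<Q_i(\eta,L_z)$, sample from $Q_i(\eta,\cdot)$ restricted to $L_z$ and normalized. Otherwise do the same with the complement of $L_z$.

A branch of mass zero is never taken. Given the past, the output still has law $Q_i(\eta,\cdot)$, so the law of the algorithm is unchanged. Let $c_t=C_i(z,\varepsilon_{z,x})$ and suppose that $\omega_t\geqslant c_t$. Either the input is outside $L_z$, or (1) gives $Q_i(\eta,L_z)\leqslant c_t\leqslant\omega_t$ and the output is outside $L_z$. In both cases $z$ is good by (3), and hence so is $x$.

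By (3), $x$ is also good if $U_x(\varphi_x^n)<\varepsilon$. Therefore

$$
\{U_x(\varphi_x^{n+1})\geqslant\varepsilon\}\ \subseteq\ \{U_x(\varphi_x^{n})\geqslant\varepsilon\}\cap\bigcap_t\{\omega_t<c_t\}. \tag{6}
$$

The $c_t$ are constants, so the events on the right are independent, and the probability of their intersection is the right-hand side of (5). ∎

The proof never considers the distribution of an intermediate candidate. The input of a draw affects only the threshold $Q_i(\eta,L_z)$, and when this threshold matters it is at most the constant $c_t$. The exponent $\mu(z)$ simply counts coins.

The same inclusion gives slightly more. By (3), any node with $\varphi_z^n\notin L_z$ is good. Hence the first factor on the right of (5) can be lowered to $\mathbb P\big(U_z(\varphi_z^n)\geqslant\varepsilon_{z,x}\text{ for all }z\big)$.

### 3.2. Uniform decay and convergence in the mean

A union bound controls the largest energy in the field, $M_n=\max_{x}U_x(\varphi_x^n)$. Let $K_m(x,\varepsilon)$ be the product in (5) for the graph used at iteration $m$.

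**Corollary 3.2.** *Consider repeated iterations (2) with fresh draws, and let $\varepsilon>0$.*

*(a) If the sequence of graphs is deterministic, then $\mathbb P(M_n\geqslant\varepsilon)\leqslant\sum_x\prod_{m<n}K_m(x,\varepsilon)$.*

*(b) If each graph is chosen from the history preceding its iteration, then $\mathbb P(M_n\geqslant\varepsilon)\leqslant\sum_x C_1(x,\varepsilon)^n$.*

*(c) In either case, if there are finitely many candidates and $Q_1(\eta,\{U_x<a\})>0$ for all $\eta$, $x$ and $a>0$, then $\mathbb E[M_n]\to0$ geometrically.*

## 4. The original *PatchMatch* algorithm

We consider the algorithm of [3], with $k=1$, in the form used in [5, §5.1]. There is no randomized propagation. The random search around the current match $\eta$ takes $r$ fresh samples, independent given $\eta$, with laws $q_1(\eta,\cdot),\dots,q_r(\eta,\cdot)$. Theorem 3.1 gives the bound evaluated in [5].

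**Proposition 4.1.** *For this algorithm, every $x\in\mathbf A$ and every $\varepsilon>0$,*

$$
\mathbb P\big(U_x(\varphi_x^{n+1})\geqslant\varepsilon\big)\leqslant
\mathbb P\big(U_x(\varphi_x^{n})\geqslant\varepsilon\big)
\prod_{z\in\mathbf A}\ \sup_{\eta\in L_z}\ \prod_{j=1}^r q_j(\eta,L_z),
$$

*where $L_z=\{U_z\geqslant\varepsilon_{z,x}\}$.*

## 5. An example and discussion

Take $k=1$ and two candidates $a,b$. Take two nodes joined by an edge $(z,x)$ with the identity action. At both nodes $a$ has energy $0$ and $b$ has energy $1$. Both nodes start at $b$, both kernels are uniform, and $\varepsilon=1$. Then both levels equal $1$, there are three draws, and each has $c_t=1/2$.

**The bound can be attained.** Node $x$ stays at $b$ exactly when all three draws return $b$. This has probability $1/8$, which is the right-hand side of (5). More generally, for uniform search the draws do not depend on their inputs, and the product has an elementary explanation, already noted in [5, §5.2] for a copied image region. The coins extend that explanation to arbitrary kernels.

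**Fresh draws are needed.** If the three draws reused a single uniform sample, $x$ would stay at $b$ with probability $1/2$. Definition 2.4 therefore makes explicit a convention on which the theorem itself depends.

**The product does not bound the largest energy.** As printed, [5, Theorem 3.3] asserts the analogue of (5) for $M_n$, with all levels equal to $\varepsilon$. In our example this would give $\mathbb P(M_1\geqslant1)\leqslant1/8$, whereas $z$ stays at $b$ with probability $1/2$. This is why Corollary 3.2 involves a sum over nodes. The point-wise theorem is unaffected.

## 6. Conclusions

We gave a short proof of the point-wise bound of Ehret and Arias for the generic *PatchMatch* algorithm with fresh draws. It rests on two observations: success at any node reaches the target node, and each draw contains an independent chance of success. The conditional estimates are replaced by the single inclusion (6), with no loss in the constants or in the generality of the model.

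## Supplementary material

**Proof of Corollary 3.2.** For (a), iterate (5) and sum over $x$.

For (b), the history preceding iteration $m$ determines $\varphi^m$ and the graph. Apply Theorem 3.1 given this history. Since $\varepsilon_{x,x}=\varepsilon$ and all factors are at most $1$, we have $K_m(x,\varepsilon)\leqslant C_1(x,\varepsilon)$. Taking expectations gives

$$
\mathbb P(U_x(\varphi_x^{m+1})\geqslant\varepsilon)\leqslant C_1(x,\varepsilon)\,\mathbb P(U_x(\varphi_x^{m})\geqslant\varepsilon).
$$

Iterate this inequality and sum over $x$.

For (c), there is nothing to prove if all energies of $k$-sets vanish. Otherwise let $\delta$ and $D$ be their smallest and largest positive values. Each $C_1(x,\delta)$ is a supremum of finitely many numbers below $1$, so it is below $1$. By (b),

$$
\mathbb E[M_n]\leqslant D\,\mathbb P(M_n\geqslant\delta)\leqslant D\sum_xC_1(x,\delta)^n,
$$

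which tends to $0$ geometrically. ∎

**Proof of Proposition 4.1.** Let $Q_2(\eta,\cdot)$ be the point mass at $\eta$, so that draws of type 2 add no candidate. At node $z$, let $Q_1(\eta,\cdot)$ be the law of the sample with lowest energy $U_z$ among the $r$ samples. Then (2) is the algorithm of §4. The best sample lies in $L_z$ exactly when all $r$ samples do, so $Q_1(\eta,L_z)=\prod_j q_j(\eta,L_z)$. Apply Theorem 3.1 and bound $C_2$ by $1$. ∎
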